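# A COUNTING PROOF OF THE COMPLETENESS THEOREM FOR MARGINAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of Geiger's theorem that symmetry, decomposition and mixing are complete for the relation "x is independent of y", where x and y are disjoint finite sets of variables and independence from the empty set is taken for granted. For each closed set of statements over finitely many variables, one formula defines a strictly positive binary distribution that obeys those statements and no others. Completeness and the Armstrong property follow together. The proof uses no induction, minimal counterexample or product of models.

## 1. COMPLETENESS AND BINARY MODELS

Suppose we are told that three coins are pairwise independent, and we ask whether the first must be independent of the other two taken together. It need not be, since the third coin may be the parity of the first two. A completeness theorem says that such a counterexample exists whenever a statement cannot be derived from the given ones. The usual proof builds a separate parity model for each statement to be refuted. We shall write down one model that refutes all of them.

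Fix a set $U$ of $n\ge 1$ variables. Unions of disjoint sets are written by juxtaposition. A *marginal statement* is an ordered pair $(x,y)$ of disjoint subsets of $U$. A model (a distribution) $P$ *obeys* it if

$$P(x,y)=P(x)\cdot P(y)$$

for every instantiation of the variables. Following [1], we consider three families:

1) $PD$, all models.

2) $PD^-$, the *non-extreme* models, in which every instantiation has positive probability.

3) $PB$, the models whose variables are binary.

**Definition:** A set $\Sigma$ of statements is *closed* if it contains every trivial statement $(x,\emptyset)$, as is the convention in [1], and is closed under the axioms

$$\text{Symmetry}\qquad (x,y)\to(y,x) \tag{1.a}$$

$$\text{Decomposition}\qquad (x,yw)\to(x,y) \tag{1.b}$$

$$\text{Mixing}\qquad (x,y)\ \&\ (xy,w)\to(x,yw). \tag{1.c}$$

The *closure* of a set of statements is the smallest closed set containing it.

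By (1.a) and (1.b), a statement of a closed set remains in the set when either side is shrunk. The axioms are also sound, that is, the statements obeyed by a model form a closed set. Symmetry is immediate, and decomposition follows by summing out $w$. The premises of mixing give $P(x,y,w)=P(x)P(y)P(w)$, and summing out $x$ gives $P(y,w)=P(y)P(w)$.

**Definition:** The axioms are *complete* in a family of models if, whenever each model of the family that obeys a set $\Gamma$ obeys at least one of $\sigma_1,\dots,\sigma_m$, some $\sigma_i$ lies in the closure of $\Gamma$. The case $m=1$ is called *weak completeness*.

**Definition:** Marginal independence is an *Armstrong relation* in a family if, for any models $P_1,\dots,P_k$ of the family, some model of the family obeys exactly the statements common to all the $P_i$.

The main theorem of Geiger [1], published with Paz and Pearl in [2], states that for every closed $\Sigma$ and every $\sigma\notin\Sigma$ some model obeys $\Sigma$ and violates $\sigma$. Its proof passes to a minimal statement outside $\Sigma$ and tests a parity model against the members of $\Sigma$, case by case. Galliani and Väänänen [3] adapt the same argument to independence logic. To obtain a single model obeying exactly $\Sigma$, [1] takes a product of the parity models, which is in general no longer binary.

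Matúš [4] describes these independence structures through their connected sets. Drton and Richardson [5] describe binary models of bidirected graphs by moments that factor over connected components. The closest work to ours is that of Ponce-Carrión and Sullivant [6, Proposition 3.24]. They obtain exact, non-extreme binary models, even for statements with more than two blocks, after decomposing each set uniquely into maximal connected sets and deriving the equations of the model. Thus neither the existence of exact binary models nor the use of factoring moments is new here. Our contribution is the counting argument and the explicit model it provides.

## 2. A PROOF OF COMPLETENESS BY COUNTING

**Completeness theorem:** Let $\Sigma$ be a closed set of marginal statements over a set $U$ of $n$ variables. Then there is a non-extreme binary model $P$ that obeys every statement in $\Sigma$ and violates every marginal statement not in $\Sigma$.

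**Proof:** A *split* of a set $s\subseteq U$ is an ordered pair $(a,b)\in\Sigma$ with $ab=s$. Let $N(s)$ be the number of splits of $s$. The trivial statements give $N(\emptyset)=1$ and $N(s)\ge2$ for $s\ne\emptyset$.

**Lemma:** For disjoint $x$ and $y$ we have $N(xy)\le N(x)N(y)$, with equality iff $(x,y)\in\Sigma$.

**Proof:** Intersecting a split of $xy$ with $x$ and with $y$ gives a split $(a,b)$ of $x$ and a split $(c,d)$ of $y$, and the original split is recovered as $(ac,bd)$. This proves the inequality. It also shows that equality holds iff $(ac,bd)\in\Sigma$ for all splits $(a,b)$ of $x$ and $(c,d)$ of $y$.

If equality holds, the splits $(x,\emptyset)$ and $(\emptyset,y)$ yield $(x,y)\in\Sigma$. Conversely, let $(x,y)=(ab,cd)\in\Sigma$. Then $(cd,b)\in\Sigma$ by shrinking, and mixing, together with symmetry, gives

$$
\begin{aligned}
(a,b)\ \&\ (ab,cd)&\ \to\ (a,bcd),\\
(c,d)\ \&\ (cd,b)&\ \to\ (c,bd),\\
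(bd,c)\ \&\ (bcd,a)&\ \to\ (bd,ac).
\end{aligned}
$$

Hence $(ac,bd)\in\Sigma$. □

Let each variable $i\in U$ take a value $t_i=\pm1$, and write $t^s=\prod_{i\in s}t_i$. Define

$$P(t)=2^{-n}\sum_{s\subseteq U}\frac{t^s}{N(s)^n}. \tag{2}$$

The term $s=\emptyset$ of the sum is $1$, and each of the other $2^n-1$ terms has absolute value at most $2^{-n}$. Therefore $P(t)>0$.

Summing over $t_i=\pm1$ cancels the terms with $i\in s$ and doubles the rest. So the marginal on any $w\subseteq U$ is

$$P(w)=2^{-|w|}\sum_{s\subseteq w}\frac{t^s}{N(s)^n}. \tag{3}$$

Taking $w=\emptyset$ shows that the total mass is $1$. Thus $P$ is a non-extreme binary model.

Applying (3) to $xy$, $x$ and $y$, we get

$$P(x,y)-P(x)P(y)=2^{-|xy|}\sum_{u\subseteq x,\ v\subseteq y}\left[\frac1{N(uv)^n}-\frac1{N(u)^nN(v)^n}\right]t^{uv}. \tag{4}$$

By the lemma, each bracket is non-negative, and it is zero iff $(u,v)\in\Sigma$.

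If $(x,y)\in\Sigma$, then every $(u,v)$ in the sum belongs to $\Sigma$, so (4) vanishes identically. If $(x,y)\notin\Sigma$, then the bracket with $u=x$ and $v=y$ is positive, so (4) is positive when all $t_i=1$. □

Geiger's theorem follows by taking this same $P$ for every $\sigma\notin\Sigma$.

**Corollary:** Over a finite set of variables, axioms (1.a)–(1.c) are complete, and marginal independence is an Armstrong relation, in each of $PD$, $PD^-$, $PB$ and $PD^-\cap PB$.

**Proof:** The model (2) belongs to all four families. For completeness, construct it from the closure of $\Gamma$. It obeys $\Gamma$, so it obeys some $\sigma_i$, and that $\sigma_i$ lies in the closure. For the Armstrong property, construct it from the set of statements common to $P_1,\dots,P_k$, which is closed by soundness. □

**Remark 1:** For the three coins of Section 1, $N$ equals $2$ on single variables, $4$ on pairs and $2$ on $U$. Equation (2) becomes

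$$P(t)=\frac18\left[1+\frac{t_1+t_2+t_3}{8}+\frac{t_1t_2+t_1t_3+t_2t_3}{64}+\frac{t_1t_2t_3}{8}\right].$$

The coins are pairwise independent, while $P(t_1,t_2,t_3)-P(t_1)P(t_2,t_3)=\frac{63}{4096}\,t_1t_2t_3$.

**Remark 2:** Weak completeness extends to infinitely many variables, provided each statement mentions only finitely many. Given $(x,y)\notin\Sigma$, apply the theorem to $U=xy$ and the statements of $\Sigma$ inside $U$. Make all other variables fair coins, independent of one another and of $U$. The resulting model violates $(x,y)$. It obeys each $(u,v)\in\Sigma$, because it obeys $(u\cap U,v\cap U)$.

**Remark 3:** In [1, Section 3, Remark 3] the axioms were expected to be only weakly complete in $PB$. The corollary shows that they are complete there. This can also be deduced by combining [1] with [6].

## COMMENT

The three applications of mixing in the lemma are of the same kind as the two in the last case of the proof in [1], and as the common refinement argument of [6, Proposition 2.14]. The expansion of a binary distribution in the products $t^s$ is the classical Fourier–Walsh expansion. The simplification comes from joining these two ingredients through the count $N$.

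Compared with the parity proof, we spend one more application of mixing and use a less familiar distribution. In exchange, the reduction to a minimal statement and the case analysis both disappear, since the single identity (4) decides every statement. No product construction is needed to make the model exact, and no modification is needed to make it non-extreme.

Compared with [6], no theory of connected sets is needed. If $s$ is split repeatedly into $k$ non-empty pieces that have only trivial splits, the lemma gives $N(s)=2^k$. So the moments $N(s)^{-n}$ of our model do factor over connected pieces, as in [5] and [6]. However, $N$ is defined without reference to the pieces, so we never have to construct them or prove that they are unique.
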